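# A Short Proof for Adaptive Simultaneous Confidence Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Tribouley's theorem on adaptive wavelet confidence bands in the Gaussian regression and density models. The wavelets are $1/2$-Hölder and supported on $[0,2N-1]$. The function has regularity $1/2<s<N$, and one of the coefficients examined by the selection rule near the optimal level is large. A density must also be bounded below on the interval of interest. The coverage then tends to one, and the diameter is optimal up to a logarithmic factor. The proof rests on one union bound, with Bernstein's inequality or the Gaussian tail bound. The original constants are covered when the exponent $p$ of the band is fixed. When $p$ varies with $n$ they can fail, and we give corrected conditions.

## 1 Introduction

The level of a confidence band with a data-driven smoothing parameter can be established in two ways:

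- one may approximate the law of the estimation error and then study the selection rule,
- or one may exhibit a single likely event on which the band covers for deterministic reasons.

Tribouley (2004) follows the first way. She builds intervals $I(x)$ such that

$$P\big(f(x)\in I(x),\ \forall x\in[A,B]\big)\ge\gamma+o(1),$$

under a condition on the wavelet coefficients due to Picard and Tribouley (2000). Their diameter is within a logarithmic factor of the optimal order of Hall and Titterington (1988). Her proof uses Edgeworth expansions, an analysis of the variance estimator involving a $U$-statistic, and deviation bounds on both sides of the selected level. Giné and Nickl (2010) and Chernozhukov, Chetverikov and Kato (2014) also use distributional approximations, for other bands.

The second way is classical in wavelet shrinkage (see Donoho, 1995), and we borrow it from the following works. Bull (2012, Lemma C.2) controls a selection rule of the present type on an event where all empirical coefficients are accurate. Kerkyacharian, Nickl and Picard (2012, Proposition 3) apply Bernstein's inequality to each coefficient and take a union bound. Armstrong (2021) argues on one event common to all levels. These authors construct different bands, some with no logarithmic loss. To our knowledge, their results do not give the theorem for Tribouley's band.

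In this paper, we keep her band and her selection rule and follow the second way. Three observations suffice.

1. The band contains a factor $1+a>1$, whereas a union bound over all positions and all levels costs only a factor $1+o(1)$ over the Gaussian quantile. No normal approximation is needed.
2. The same bound, applied to the square of the scaling function, controls the estimated variances.
3. A single coefficient bounds the selected level from below. The bias is then a geometric series.

The main result is Theorem 2, with its companion Theorem 4 on the diameter. It has two hypotheses which the original leaves unstated: $s<N$, and the large coefficient is among those examined by the rule. With these, and for $1/2$-Hölder wavelets, we obtain the original statements for every fixed exponent $p$, with coverage tending to one. For exponents varying with $n$, we need either a monotonicity condition or corrected constants. Examples show that the printed statements are false without the two hypotheses, and that the printed threshold can fail when $p$ varies.

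Section 2 gives the models and assumptions, and Section 3 the intervals and the theorems. The union bound and its consequences are in Section 4, and the theorems are proved in Section 5. Section 6 contains the counterexamples, which the proofs do not use.

## 2 Models and Assumptions

### 2.1 Models and Notation

In the regression model we observe $Y_i=f(i/n)+\sigma\epsilon_i$, $1\le i\le n$, with independent standard Gaussian errors and known $\sigma>0$. In the density model we observe independent $X_1,\dots,X_n$ with density $f$. The function $f$ vanishes outside $[0,M]$, and $M=1$ in regression. The interval of interest $[A,B]$ may depend on $n$. We put

$$w=\sigma^2 1_{[0,1]}\ \text{ (regression)},\qquad w=f\ \text{ (density)},\qquad \tau=\|w\|_\infty^{1/2},\qquad t_n=\sqrt{\frac{\log n}{n}}.$$

Let $N\ge2$ and $L=2N-1$. Let $\phi$ and $\psi$ be the scaling function and the wavelet of an orthonormal multiresolution analysis, supported on $[0,L]$, with $\sum_k\phi(y-k)=1$. We assume that they are Hölder of exponent $1/2$. This holds for the Daubechies wavelets with $N\ge2$ (Daubechies, 1992, Chapter 7). The original proof uses a Lipschitz bound on $\phi$ in regression. We write $h_{j,k}(x)=2^{j/2}h(2^jx-k)$ and $\Psi=\sup_y\sum_k|\psi(y-k)|$.

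### 2.2 Estimation of $f$

For a function $h$, let $c_{j,k}(h)=\int h_{j,k}f$ and, according to the model,

$$\hat c_{j,k}(h)=\frac1n\sum_{i=1}^n h_{j,k}(i/n)Y_i\qquad\text{or}\qquad \hat c_{j,k}(h)=\frac1n\sum_{i=1}^n h_{j,k}(X_i).$$

These numbers are denoted by $\alpha_{j,k},\hat\alpha_{j,k}$ when $h=\phi$, and by $\beta_{j,k},\hat\beta_{j,k}$ when $h=\psi$. We identify $f$ with the sum of its series

$$f=\sum_k\alpha_{j,k}\phi_{j,k}+\sum_{l\ge j}\sum_k\beta_{l,k}\psi_{l,k},\tag{1}$$

and estimate it by $\hat f_j=\sum_k\hat\alpha_{j,k}\phi_{j,k}$.

### 2.3 Functional assumptions

Fix $s>1/2$ and $b,M_1,M_2,m_f>0$. Define the real number $j_s=j_s(n)$ by

$$2^{j_s}=\Big(\frac{bn}{\log n}\Big)^{\frac1{1+2s}},\qquad\text{that is,}\qquad 2^{-j_s(s+1/2)}=\frac{t_n}{\sqrt b}.\tag{2}$$

Let $\mathcal K_j$ be the set of integers in $[0,2^jM-2N-1]$, and $K_j$ its cardinality.

- **Assumption $A_1(M_1,s)$.** $|\beta_{j,k}|\le M_12^{-j(s+1/2)}$ for all $j\ge0$ and all $k$.
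- **Assumption $A_2(M_2,s,\rho_n)$.** For every large $n$, there are $j\in[j_s-\rho_n,j_s]$ and $k\in\mathcal K_j$ with $|\beta_{j,k}|\ge M_22^{-j_s(s+1/2)}$.
- **Assumption $A_3(m_f)$.** $f\ge m_f$ on $[A,B]$.

Throughout the paper $A_1$ is assumed, and so is $A_3$ in the density model. We put $\nu=\sigma$ in regression and $\nu=\sqrt{m_f}$ in the density model, so that $\nu^2\le w\le\tau^2$ on $[A,B]$.

## 3 Construction of the confidence interval

### 3.1 The intervals and the choice of the level

Let $\mathcal J$ be the set of integers $j$ with $\log n\le2^j\le\sqrt{n/\log n}$, and let $j_\infty=\max\mathcal J$. We call $j\in\mathcal J$ *admissible* if

$$L2^{-j}\le A<B\le M-L2^{-j}.$$

According to the model, let

$$v_{j,k}^2=\frac{\sigma^2}{n^2}\sum_{i=1}^n\phi_{j,k}^2(i/n)\qquad\text{or}\qquad v_{j,k}^2=\frac1{n-1}\Big(\frac1n\sum_{i=1}^n\phi_{j,k}^2(X_i)-\hat\alpha_{j,k}^2\Big).$$

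The second expression is Tribouley's $\hat\sigma_{j,k}^2$, as one sees by expanding $\hat\alpha_{j,k}^2$.

Fix $\gamma\in[0,1)$, and let $d_j$ be the standard Gaussian quantile of order $1-(1-\gamma)/(2K_j)$. The Gaussian tail satisfies $\log P(Z>x)\sim-x^2/2$, and $2P(Z>x)\le e^{-x^2/2}$ for $x\ge0$. Hence, for large $n$ and uniformly in $j\in\mathcal J$,

$$d_j^2\sim2\log 2^j,\qquad d_j^2\le2\log\frac{K_j}{1-\gamma}\le\log n.\tag{3}$$

For a constant $a>0$ and an exponent $p=p_n\ge1$, the intervals are

$$I_j(x,p)=\Big[\hat f_j(x)\pm(1+a)\,d_j^{\,p-1}V_j(x)\Big],\qquad V_j(x)=d_j\sum_kv_{j,k}|\phi_{j,k}(x)|.$$

Let $j_0$ be the least integer with $2^{j_0}\ge n^{1/(1+2N)}$ in regression, and with $2^{j_0}\ge\log n$ in the density model. For a constant $T>0$, the selected level is

$$\hat\jmath=\max\big\{j\in\{j_0,\dots,j_\infty\}:\ \exists k\in\mathcal K_j,\ |\hat\beta_{j,k}|\ge Tt_n\big\},$$

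with $\hat\jmath=j_0$ if the set is empty.

### 3.2 Coverage and diameter

We number the theorems as in Tribouley (2004). Put

$$b_0=\Big(s+\frac12\Big)\Big(\frac{M_1\Psi}{(1-2^{-s})\,a\nu}\Big)^2,\qquad\lambda_n=(\log n)^{(p-1)/2}.$$

**Theorem 1.** *Let $b>b_0$. With probability tending to one, $f(x)\in I_j(x,1)$ for all $x\in[A,B]$ and all admissible $j\ge j_s$.*

**Theorem 2.** *Let $1/2<s<N$ and let $j_0$ be admissible. Assume $A_2(M_2,s,\rho_n)$ with $\rho_n=o(\log n)$, and let*

$$p\ge1+\frac{(1+2N)\rho_n}{\log_2\log n}.\tag{4}$$

*Suppose that one of the following holds:*

*(i) $\lambda_n$ is eventually nondecreasing and tends to infinity, as it does for any fixed $p>1$;*

*(ii) $b>b_0$ and $T<M_2/\sqrt b-\tau$.*

*Then*

$$P\big(f(x)\in I_{\hat\jmath}(x,p),\ \forall x\in[A,B]\big)\longrightarrow1.$$

We write $|I|$ for the diameter of $I$.

**Theorem 3.** *There is a constant $C$ such that, with probability tending to one,*

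$$C^{-1}\sqrt{j2^j/n}\le|I_j(x,1)|\le C\sqrt{j2^j/n}$$

*for all admissible $j$ and all $x\in[A,B]$. In regression this holds surely for large $n$. Thus, if $\lceil j_s\rceil$ is admissible, it gives the smallest order among the levels $j\ge j_s$, namely $(n/\log n)^{-s/(1+2s)}$.*

**Theorem 4.** *Let $1/2<s<N$, let $j_0$ be admissible and let $T>\tau$. There is a constant $C$ such that*

$$P\Big(\sup_{x\in[A,B]}|I_{\hat\jmath}(x,p)|\le C(\log n)^{\frac{p-1}2}\Big(\frac n{\log n}\Big)^{-\frac s{1+2s}}\Big)\longrightarrow1.$$

**Comments**

- *The original constants.* Besides (4), Tribouley assumes $\rho_n=O(\log\log n)$, $M_2>M_1$, a lower bound on $a$, and
$$b=b(a)=\frac{M_1^2(2N)^3\|\psi\|_\infty^2}{a^2\phi(x_0)^2C_v^2},\qquad T_1=\frac{M_1}{b}+c_*\le T\le\frac{M_2}{b}-c_*=T_2.$$
Here $x_0$ is an integer with $\phi(x_0)\ne0$, and $C_v^2/n$ is a lower bound for the variances of the $\hat\alpha_{j,k}$. The constant $c_*$ is $2\sigma\sqrt N$ in regression and $\frac16\big(\|\psi\|_\infty+\sqrt{\|\psi\|_\infty^2+36\|f\|_\infty}\big)$ in the density model. In both cases $c_*>\tau$, so $T\ge T_1$ implies the condition $T>\tau$ of Theorem 4. That theorem bounds the supremum of the diameter, where the original bounds its infimum.

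- *Fixed $p$.* When $M_2>M_1$, Assumptions $A_1$ and $A_2$ force $\rho_n>0$. A fixed $p$ satisfying (4) therefore exceeds $1$, and case (i) applies. The same is true when (4) is an equality and $\rho_n$ increases to infinity. The original Theorem 2 then holds with its printed constants, and in fact for all $a,b,T>0$.

- *Other sequences $p_n$.* Here the printed $T_2$ can fail (Example 1). By (2), it should read $M_2/\sqrt b-c_*$, and no change is needed if $b\ge1$. Case (ii) then applies provided $b(a)>b_0$, which is also the condition of Theorem 1. The original specifies $C_v$ only as a lower bound, and $b(a)>b_0$ holds once $C_v$ is small enough. For $s\le N$ it suffices that $|\phi(x_0)|C_v\le\nu/3$, because $\Psi<2N\|\psi\|_\infty$ and $(s+\frac12)(1-2^{-s})^{-2}\le15N$.

- *The two unstated hypotheses.* Coverage can fail if $A_2$ allows $k\notin\mathcal K_j$ (Example 2). For $s\ge N$, the diameter bound fails in regression and coverage can fail in the density model (Example 3). Coverage in regression still holds for $s\ge N$, by Theorem 1, since then $j_0-j_s\to\infty$ for every $b$.

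## 4 Preliminaries

In this section and the next, $n$ is large. The symbols $O(\cdot)$ and $o(\cdot)$ denote deterministic bounds, uniform in $j\in\mathcal J$, $k\in\mathbb Z$ and $x\in[A,B]$.

Write $[g]=\sup_{x\ne y}|g(x)-g(y)|/|x-y|^{1/2}$. By $A_1$, the term of level $l$ in (1) has supremum norm at most $M_1\Psi2^{-ls}$ and seminorm $O(2^{-l(s-1/2)})$. Since $s>1/2$, the function $f$ is bounded and $[f]<\infty$.

### 4.1 Exponential inequalities

We use Bernstein's inequality in the following form (Boucheron, Lugosi and Massart, 2013, Theorem 2.10).

**Lemma 1.** *Let $Z_1,\dots,Z_n$ be independent and centered, with $|Z_i|\le U$ and $EZ_i^2\le\omega^2$. For $z>0$,*

$$P\Big(\Big|\frac1{\sqrt n}\sum_iZ_i\Big|>\omega\sqrt{2z}+\frac{Uz}{3\sqrt n}\Big)\le2e^{-z}.$$

Put $\omega_{j,k}(h)=\big(\int h_{j,k}^2w\big)^{1/2}\le\tau\|h\|_2$. The next lemma is the only probabilistic step.

**Lemma 2.** *There are events $\Omega_n$ with $P(\Omega_n)\to1$ on which*

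$$\sqrt n\,|\hat c_{j,k}(h)-c_{j,k}(h)|\le\big(\omega_{j,k}(h)+o(1)\big)d_j\tag{5}$$

*for all $h\in\{\phi,\psi,\phi^2\}$, $j\in\mathcal J$ and $k\in\mathbb Z$.*

*Proof.* Let $z_j=\log(j^22^j)$. By (3), $\sqrt{2z_j}=(1+o(1))d_j$. We show that each inequality (5) fails with probability at most $2e^{-z_j}$.

In the density model this is Lemma 1 for $Z_i=h_{j,k}(X_i)-c_{j,k}(h)$, since $U=2^{1+j/2}\|h\|_\infty$ gives $Uz_j/\sqrt n=o(1)$.

In regression, $\sqrt n(\hat c_{j,k}(h)-c_{j,k}(h))$ is Gaussian, and its mean and variance involve Riemann sums. If $g$ vanishes outside an interval of length $L2^{-j}$, then $g$ is nonzero on $O(n2^{-j})$ cells of the grid, so

$$\frac1n\sum_{i=1}^ng(i/n)-\int_0^1g=O\big([g]\,2^{-j}n^{-1/2}\big).$$

We have $[h_{j,k}f]=O(2^j)$ and $[h_{j,k}^2]=O(2^{3j/2})$. The mean is therefore $O(1)=o(d_j)$, and the variance is

$$\frac{\sigma^2}n\sum_{i=1}^nh_{j,k}^2(i/n)=\omega_{j,k}(h)^2+o(1).\tag{6}$$

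The Gaussian tail bound gives the claim.

At level $j$, the left side of (5) vanishes for all but $O(2^j)$ indices $k$. The total probability of failure is thus $O\big(\sum_{j\in\mathcal J}j^{-2}\big)$, which tends to zero because $\min\mathcal J\to\infty$. ∎

Taking $h=\psi$ and using (3), we have on $\Omega_n$

$$|\hat\beta_{j,k}-\beta_{j,k}|\le(\tau+o(1))\,t_n.\tag{7}$$

### 4.2 The variance term

**Lemma 3.** *On $\Omega_n$, for all admissible $j$ and all $x\in[A,B]$,*

$$\Big|\sum_k(\hat\alpha_{j,k}-\alpha_{j,k})\phi_{j,k}(x)\Big|\le(1+o(1))V_j(x),\tag{8}$$

$$(\nu-o(1))\,d_j\sqrt{2^j/n}\le V_j(x)\le(\tau+o(1))L\|\phi\|_\infty\,d_j\sqrt{2^j/n}.\tag{9}$$

*Proof.* We first check that $nv_{j,k}^2=\omega_{j,k}(\phi)^2+o(1)$. In regression this is (6). In the density model, (5) for $h=\phi^2$ and for $h=\phi$ gives

$$\frac1n\sum_i\phi_{j,k}^2(X_i)=2^{j/2}\hat c_{j,k}(\phi^2)=\omega_{j,k}(\phi)^2+O(2^{j/2}t_n),\qquad|\hat\alpha_{j,k}|\le2^{-j/2}\|f\|_\infty\|\phi\|_1+O(t_n).$$

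Both $2^{j/2}t_n$ and the last bound are $o(1)$, as required.

Now let $\phi_{j,k}(x)\ne0$. The support of $\phi_{j,k}$ lies within $L2^{-j}$ of $x$, hence in $[0,M]$, where $w$ is uniformly continuous. Since $\|\phi_{j,k}\|_2=1$ and $w(x)\ge\nu^2$, both $\omega_{j,k}(\phi)$ and $\sqrt n\,v_{j,k}$ equal $(1+o(1))\sqrt{w(x)}$.

So (5) gives $|\hat\alpha_{j,k}-\alpha_{j,k}|\le(1+o(1))d_jv_{j,k}$, and (8) follows by summation. The bounds (9) follow from $1\le\sum_k|\phi(y-k)|\le L\|\phi\|_\infty$. ∎

### 4.3 The bias term

**Lemma 4.** *Let $u=u_n\ge0$ satisfy $u=o(\log n)$. On $\Omega_n$, for all admissible $j\ge j_s-u$ and all $x\in[A,B]$,*

$$d_j^2\ge(1-o(1))\frac{\log n}{s+1/2},\tag{10}$$

$$|\hat f_j(x)-f(x)|\le(1+o(1))\Big(1+a\sqrt{b_0/b}\;2^{(s+1/2)u}\Big)V_j(x).\tag{11}$$

*Proof.* Inequality (10) follows from (2) and (3). By $A_1$, then by (2) and the definition of $b_0$,

$$\Big|\sum_{l\ge j}\sum_k\beta_{l,k}\psi_{l,k}(x)\Big|\le\frac{M_1\Psi}{1-2^{-s}}\,2^{-js}\le a\sqrt{b_0/b}\;2^{(s+1/2)u}\cdot\nu\sqrt{\frac{\log n}{s+1/2}}\sqrt{\frac{2^j}n}.$$

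By (9) and (10), the factor after the dot is at most $(1+o(1))V_j(x)$. Adding (8) and using (1) gives (11). ∎

## 5 Proofs

We work on $\Omega_n$. Our bounds hold there for all levels at once, so they may be applied at the random level $\hat\jmath$.

### 5.1 Proof of Theorem 1

Take $u=0$ in (11). Since $b>b_0$, the right side is at most $(1+a)V_j(x)$. ∎

### 5.2 Proof of Theorem 2

Choose a constant $R\ge1$ with $M_2\sqrt{R/b}>T+\tau$. In case (ii), take $R=1$. Let $n'=\lfloor n/R\rfloor$, so that $t_{n'}\sim\sqrt R\,t_n$. Assumption $A_2$ at sample size $n'$ provides $j^*\in[j_s(n')-\rho_{n'},j_s(n')]$ and $k^*\in\mathcal K_{j^*}$ with

$$|\beta_{j^*,k^*}|\ge M_2t_{n'}/\sqrt b.$$

We have $j^*\sim(\log_2n)/(1+2s)$ and $1/2<s<N$, so $j_0\le j^*\le j_\infty$. By (7) and the choice of $R$, $|\hat\beta_{j^*,k^*}|\ge Tt_n$. Therefore

$$\hat\jmath\ge j^*\ge j_s(n)-u,\qquad u=\rho_{n'}+j_s(n)-j_s(n')=o(\log n).$$

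Condition (4) says that $2^{(N+1/2)\rho_n}\le\lambda_n$. Put $\theta=(1+2s)/(1+2N)<1$. In both cases $\lambda_{n'}\le\lambda_n$, so (2) gives

$$2^{(s+1/2)u}=\frac{t_{n'}}{t_n}\,2^{(s+1/2)\rho_{n'}}\le(1+o(1))\sqrt R\,\lambda_n^\theta.$$

The level $\hat\jmath$ is admissible because $j_0$ is. By (11),

$$|\hat f_{\hat\jmath}(x)-f(x)|\le(1+o(1))\Big(1+a\sqrt{Rb_0/b}\;\lambda_n^\theta\Big)V_{\hat\jmath}(x).\tag{12}$$

Fix $\theta'\in(\theta,1)$. By (10), $d_{\hat\jmath}^2\ge(\log n)^{\theta'}$. The half-width of $I_{\hat\jmath}(x,p)$ is therefore at least

$$(1+a)\,\lambda_n^{\theta'}\,V_{\hat\jmath}(x).$$

This exceeds the right side of (12). In case (i) the reason is that $\lambda_n\to\infty$ and $\theta'>\theta$. In case (ii) it is that $\lambda_n\ge1$ and $Rb_0/b<1$. ∎

### 5.3 Proof of Theorem 3

We have $|I_j(x,1)|=2(1+a)V_j(x)$, so the bounds follow from (9) and (3). In regression $V_j$ is not random. ∎

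### 5.4 Proof of Theorem 4

If $\hat\jmath=j_0$, then $2^{\hat\jmath}=O(2^{j_s})$ because $s<N$. Otherwise some coefficient of level $\hat\jmath$ reaches the threshold, and $A_1$ and (7) give

$$M_12^{-\hat\jmath(s+1/2)}\ge(T-\tau-o(1))\,t_n.$$

Since $T>\tau$, we again have $2^{\hat\jmath}=O(2^{j_s})$. By (9) and (3),

$$|I_{\hat\jmath}(x,p)|=O\big((\log n)^{p/2}\sqrt{2^{j_s}/n}\big)=O\big(\lambda_n(n/\log n)^{-s/(1+2s)}\big).\qquad∎$$

## 6 Counterexamples

Fix $[A,B]\subset(0,M)$ and $M_2>M_1$. Take equality in (4), so that $\lambda_n=2^{(N+1/2)\rho_n}$. For large $l$, choose $k_l\in\mathcal K_l$ with $\psi_{l,k_l}$ supported in $[A,B]$, and put $g_l=2^{-l(s+1/2)}\psi_{l,k_l}$. Sums over $l$ start at a large level.

For $l\ge j$, the function $\hat f_j$ is orthogonal to $\psi_{l,k_l}$, so $\beta_{l,k_l}=\int(f-\hat f_j)\psi_{l,k_l}$. By (9), coverage by $I_j(\cdot,p)$ on $\Omega_n$ therefore implies

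$$\sqrt n\,|\beta_{l,k_l}|\le C_0\tau(1+a)\,d_j^{\,p}\,2^{(j-l)/2},\tag{13}$$

where $C_0$ depends only on the wavelets.

For $T>\tau$, we use two constants $\kappa,\kappa'$ with

$$2^{\kappa(s+1/2)}=3M_2/M_1,\qquad M_12^{-\kappa'(s+1/2)}<(T-\tau)\sqrt b.$$

A coefficient of size at least $\frac13M_12^{-l(s+1/2)}$ at a level $l\le j_s-\kappa$ is large enough for $A_2$. By (7), no level $l\ge j_s+\kappa'-o(1)$ reaches the threshold on $\Omega_n$.

**Example 1 (the printed $T_2$).** In regression with $s<N$, let $f=M_1\sum_lg_l$. Then $A_2$ holds with $\rho_n=\kappa+1$, and $\lambda_n$ is a constant independent of $a$. Take $b=b(a)$ and $T=T_2$, which grows like $a^2$.

On $\Omega_n$ the threshold is reached at level $j_0$, hence also at level $\hat\jmath$, and by (7) only a nonzero coefficient can reach it. So $|\beta_{\hat\jmath,k_{\hat\jmath}}|\ge(T_2-2\tau)t_n$. By (3), inequality (13) requires $T_2-2\tau\le C_0\tau(1+a)\lambda_n$. This is false for large $a$, and the coverage then tends to zero.

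**Example 2 (an unexamined coefficient).** In regression with $s<N$ and $T>\tau$, let $l_i=i!$ and

$$f=M_1\sum_l2^{-l(s+1/2)}\psi_{l,2^l-2N}+M_1\sum_ig_{l_i}.$$

The first sum gives $A_2$ with $\rho_n=\kappa+1$, except that $2^l-2N\notin\mathcal K_l$. Consider sample sizes with $j_s=l_i-\kappa'+o(1)$. Then $l_{i-1}<j_0$, so $\hat\jmath=j_0$ on $\Omega_n$. For $l=l_i$, the left side of (13) is of order $\sqrt{\log n}$ and the right side tends to zero. The coverage tends to zero along these sample sizes.

**Example 3 ($s\ge N$).** In regression, $\hat\jmath\ge j_0$ and $2^{j_0-j_s}\to\infty$. By (9), for bounded $p$ the diameter is of larger order than the bound of Theorem 4.

In the density model we first build a density $f_0$, bounded below on $[A,B]$, whose coefficients are $O(2^{-l(s+3/2)})$. For small $\delta>0$ and $i\ge0$, let $J_i$ be the interval $[A,B]$ enlarged by $\delta(1-2^{-i})$ on each side. Let $q_i$ be the trapezoidal function equal to $2^{-i(s+1)}$ on $J_i$, with ramps of length $\delta2^{-i-2}$. Put

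$$\tilde q_i(x)=\sum_kq_i(k2^{-l_0-i})\,\phi(2^{l_0+i}x-k).$$

The difference $\tilde q_i-q_i$ is $O(2^{-l_0-i(s+1)})$ and, for large $l_0$, is supported in $J_{i+1}$. Hence $|\tilde q_i-q_i|\le q_{i+1}$ for large $l_0$, and $\sum_i\tilde q_i\ge q_0$. As $\tilde q_i$ is orthogonal to the wavelets of levels $l\ge l_0+i$, the normalized sum is a suitable $f_0$.

Choose $M_1$ so that $f_0$ satisfies $A_1(M_1/2,s)$, and fix $a$, $b$ and $T>\|f_0\|_\infty^{1/2}$. For $r\ge1$, let

$$f=f_0+\frac{M_1}2\sum_ig_{l_i},\qquad l_{i+1}=l_i+\lfloor r\log_2l_i\rfloor.$$

If $l_1$ is large, $f$ is a density satisfying $A_1$ and $A_3$, and $\kappa'$ can be chosen independently of $r$. Assumption $A_2$ holds with $\rho_n=\kappa+r\log_2j_s$, so $p\to1+(1+2N)r$.

Consider sample sizes with $j_s=l_{i+1}-\kappa'+o(1)$. The coefficients of levels strictly between $l_i$ and $l_{i+1}$ are $o(t_n)$, while $|\beta_{l_i,k_{l_i}}|/t_n\to\infty$. So $\hat\jmath=l_i$ on $\Omega_n$.

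Take $l=j=l_i$ in (13). Since $j_s-l_i\ge\rho_n-\kappa-\kappa'-2$ and $s\ge N$, the left side is at least $c\lambda_n\sqrt{\log n}$. Since $d_{l_i}^2\sim(\log n)/(s+\frac12)$ and $s\ge2$, the right side is at most $C2^{-p/2}\lambda_n\sqrt{\log n}$. The constants $c,C>0$ do not depend on $r$. For large $r$, (13) fails and the coverage tends to zero along these sample sizes.

## References

[1] Armstrong, T. B. Adaptation bounds for confidence bands under self-similarity. *Bernoulli* **27** (2021) 1348–1370.

[2] Boucheron, S., Lugosi, G. and Massart, P. *Concentration Inequalities.* Oxford University Press (2013).

[3] Bull, A. D. Honest adaptive confidence bands and self-similar functions. *Electron. J. Stat.* **6** (2012) 1490–1516. Numbering as in arXiv:1110.4985.

[4] Chernozhukov, V., Chetverikov, D. and Kato, K. Anti-concentration and honest, adaptive confidence bands. *Ann. Statist.* **42** (2014) 1787–1818.

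[5] Daubechies, I. *Ten Lectures on Wavelets.* SIAM, Philadelphia (1992).

[6] Donoho, D. L. De-noising by soft-thresholding. *IEEE Trans. Inform. Theory* **41** (1995) 613–627.

[7] Giné, E. and Nickl, R. Confidence bands in density estimation. *Ann. Statist.* **38** (2010) 1122–1170.

[8] Hall, P. and Titterington, D. M. On confidence bands in nonparametric density estimation and regression. *J. Multivariate Anal.* **27** (1988) 228–254.

[9] Kerkyacharian, G., Nickl, R. and Picard, D. Concentration inequalities and confidence bands for needlet density estimators on compact homogeneous manifolds. *Probab. Theory Related Fields* **153** (2012) 363–404. Numbering as in arXiv:1102.2450.

[10] Picard, D. and Tribouley, K. Adaptive confidence interval for pointwise curve estimation. *Ann. Statist.* **28** (2000) 298–335.

[11] Tribouley, K. Adaptive simultaneous confidence intervals in non-parametric estimation. *Statist. Probab. Lett.* **69** (2004) 37–51. Statements and constants are quoted from the preprint version.
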